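\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{definition}{\textbf{Definition}}
\newcommand{\Run}{R^{*}_{\mathrm{un}}}
\newcommand{\Rlin}{R^{*}_{\mathrm{lin}}}
\newcommand{\RMN}{R_{\mathrm{MN}}}
\newcommand{\Ro}{R_{\mathfrak{F}_o}}
\newcommand{\Sch}{\mathfrak{S}}
\newcommand{\E}{\mathbb{E}}
\allowdisplaybreaks

\begin{document}

\title{Coded Caching with Heterogeneous Cache Sizes:\\ The Optimal Traffic Volume of Uncoded Placement to Second Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We attach to every set of cache sizes an effective number of users $\kappa$, given by a continued fraction. Assume there are at least as many contents as users, and let $p$ be the smallest cached fraction of the library. For uncoded placement and arbitrary delivery, we prove that the traffic volume is at least $\kappa(1-p)/(1+\kappa p)$. For $p$ bounded away from $0$ and $1$, an explicit scheme meets this bound up to $O(\kappa^{-3/2}\sqrt{\log\kappa})$ as $\kappa\to\infty$. This determines how far the zero-padding scheme of Wang, Li, Tian and Liu can be improved for $K\to\infty$ i.i.d.\ cached fractions whose law starts at $a\in(0,1)$ and has density $f>0$ there. Its expected gap to the best scheme with uncoded or linear placement is $1+(1+o(1))/(a\sqrt{(1-a)fK})$. For every $K\ge2$ we also find the exact optimum of uncoded placement in explicit regions of nearly equal cache sizes.
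\end{abstract}

\section{Introduction}

Coded caching fills the users' memories before their requests are known, so that one later transmission can serve several of them~\cite{mn,mndec}. Wang, Li, Tian and Liu~\cite{wang} studied $K$ users who can store different fractions $p_1\le\dots\le p_K$ of a library of $N\ge K$ contents. Their scheme $\mathfrak F_o$ caches at random and pads short segments with zeros. Its traffic volume is
\begin{equation}\label{eq:zero}
\Ro=\sum_{i=1}^K\prod_{j=1}^i(1-p_j),
\end{equation}
which they place within a factor $12$ of the optimum. They then let the cache sizes be random and ask how this gap depends on their distribution. Their two-user bound and their simulations, both measured against the cut-set bound, suggest that the gap shrinks as the variance grows.

Three questions remain. Which feature of the cache sizes governs the optimal traffic volume? Which scheme exploits it? How much can such a scheme gain over $\mathfrak F_o$ when the sizes are random? We answer them for uncoded placement, and up to a term $O(1/N)$ for linear placement, when $p_1$ stays away from $0$ and $1$. The delivery phase is unrestricted throughout.

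The governing feature is a single number $\kappa\in[1,K]$, computed by a short recursion. The heterogeneous system behaves like a homogeneous one with $\kappa$ users, all holding the smallest cache. On one side, a bound that gives each user its own weight shows that uncoded placement needs a volume of at least $\kappa(1-p_1)/(1+\kappa p_1)$. On the other side, a recursive scheme attains the Maddah-Ali--Niesen volume of $\kappa+O(\sqrt{\kappa\log(\kappa+1)})$ such users. With $J$ distinct cache sizes the excess is $O(J)$. The leading term $(1-p_1)/p_1$ for large $\kappa$ is what $\mathfrak F_o$ already guarantees. The term of order $1/\kappa$ is the gain from coordinated placement, and the two sides agree on its coefficient.

For i.i.d.\ fractions whose law starts at $a\in(0,1)$ with density $f>0$, we show that $\kappa\sim\sqrt{(1-a)fK}$. The expected gap of $\mathfrak F_o$ to the best uncoded or linear placement is then
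\[
1+\frac{1+o(1)}{a\sqrt{(1-a)fK}}.
\]
The coefficient depends only on the lower edge of the distribution. Among uniform laws of a given mean it increases with the variance, so the trend observed against the cut-set bound is reversed. For completely unrestricted codes our result is weaker: if $a>1/2$ and $N/K\to\infty$, we find the coefficient within a factor $\sqrt2$.

Finally, in explicit regions of nearly equal cache sizes, the weighted bound for uncoded placement is attained exactly. There the cost of heterogeneity is proportional to the Gini mean difference of the sizes.

Section II fixes the model and Section III reviews earlier work. Section IV gives the bound and the scheme. Section V treats random and nearly equal cache sizes, Section VI evaluates three examples, and Section VII lists what is left open.

\section{Model and Problem Statement}

\subsection{Service Model}

A server holds independent uniform contents $W_1,\dots,W_N$ of $F$ bits each. It reaches $K$ users over an error-free broadcast link, and $N\ge K$ throughout. In the placement phase, user $k$ stores a function $Z_k$ of the library, of at most $M_kF$ bits. We order the cache set so that $M_1\le\dots\le M_K$, and we assume $M_K<N$ because a user who can store everything may be deleted. Write
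\[
p_k=M_k/N,\qquad q_k=1-p_k .
\]
In the delivery phase, user $k$ requests $W_{d_k}$ and the server broadcasts a signal $X$ of at most $RF$ bits. The traffic volume $R$ is achievable if, for every request vector, all users decode with error probability tending to zero as $F\to\infty$. Any random seed of a scheme may be fixed. We measure sizes and entropies in units of $F$, and we ignore remainders of $o(F)$ bits, which can be sent uncoded.

\subsection{Problem Statement}

\begin{definition}(Optimal traffic volumes)
$R^*$ is the infimum of the achievable volumes. $\Rlin$ is the infimum when every $Z_k$ is an $\mathbb F_2$-linear function of the library, possibly mixing different contents. $\Run$ is the infimum when every $Z_k$ is a subset of the bits.
\end{definition}

Thus $R^*\le\Rlin\le\Run\le\Ro$. For $n$ users with a common fraction $p$, the scheme of~\cite{mn} has volume $\RMN(n,p)$. This is the piecewise linear function of $p$ that equals $(n-t)/(t+1)$ at $p=t/n$ for $t=0,\dots,n$.

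\begin{definition}(Effective number of users)
Put $\kappa_K=1$ and, for $k=K-1,\dots,1$,
\begin{equation}\label{eq:kappa}
\kappa_k=\psi_k(\kappa_{k+1}),\qquad
\psi_k(y)=\frac{1+y}{1+\delta_ky},\qquad
\delta_k=\frac{M_{k+1}-M_k}{N-M_k}.
\end{equation}
The effective number of users is $\kappa=\kappa_1$.
\end{definition}

We have $1\le\kappa\le K$, and $\kappa=K$ for equal caches.

\section{Preliminary and Motivation}

\subsection{Related Works}

For equal caches, $\RMN$ is optimal under uncoded placement~\cite{wan,ymaexact}, and the decentralized scheme loses at most a factor $3/2$ to it~\cite{yan}. For unrestricted codes, $\RMN$ is optimal within a factor $2.00884$, and exactly optimal for large caches and libraries~\cite{yma}.

For unequal caches, one line of work improves $\mathfrak F_o$, either when $N<K$~\cite{amiri} or through centralized placement~\cite{sengupta,daniel,asadi}. The closest work is that of Ibrahim, Zewail and Yener~\cite{izy}. They bound $\Run$ from both sides by linear programs of exponential size, and solve these for $K=3$, for $\sum p_k\le1$ and for $\sum p_k\ge K-1$. Our schemes belong to the class they optimize over, and we use their idea that a bit may travel in a multicast to only some of the users who hold it. Our contribution is to construct and analyze such schemes for all $K$, with a matching converse. Coded placement can beat $\Run$ for finite $N$~\cite{cao,izycoded}.

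A second line concerns closed-form bounds. Krishnan, Natarajan and Lalitha~\cite{knl} proved a bound which, applied to the $m$ smallest caches, reads
\begin{equation}\label{eq:knl}
\Run\ge\frac{m-(p_1+\dots+p_m)}{1+p_1+\dots+p_m}.
\end{equation}
Corollary~\ref{cor:lower} below implies~\eqref{eq:knl}, by taking equal weights. In the random model of Section V, \eqref{eq:knl} overestimates the possible gain by a factor $\sqrt2$ even for the best $m$.

Our converse starts from the user-by-user decoding argument of~\cite[Lemma 2]{yma}. It combines several copies of that argument by intersecting subspaces, a device familiar from the proof of Ingleton's inequality~\cite{hammer}. With unit weights and equal caches it gives the lines that appear in~\cite[Theorem 4]{yma}.

\subsection{Motivation}

\textbf{Example 1} (Three users who count as one)
Take the fractions $(\frac12,\frac23,\frac23,\frac23)$ and cut each content into halves $A$ and $B$. User 1 stores all $A$-halves. The other users store all $B$-halves, and on the $A$-halves they run the scheme of~\cite{mn} with fraction $1/3$. That scheme sends a signal of size $1/2$, and the server XORs it with the $B$-half requested by user 1. User 1 knows the first summand and the others know the second, so everyone decodes.

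The volume is $1/2$, whereas $\Ro=20/27$. This is the volume of two users with fraction $1/2$, and indeed~\eqref{eq:kappa} gives $\kappa=2$. The step resembles piggyback coding~\cite{timo}. To repeat it we need a property of the schemes that survives each step, and Section IV-B supplies one.

\section{Fundamental Bound and Implementation Scheme}

\subsection{Information-theoretical lower bound}

For $p=(p_1,\dots,p_K)$ and weights $w=(w_1,\dots,w_{K+1})$, define
\[
Q_p(w)=\sum_{k=1}^{K+1}w_k^2+2\sum_{1\le i<k\le K+1}w_iw_kp_i .
\]

\begin{theorem}(Weighted bound)\label{thm:weighted}
For all integers $\ell\ge1$ and $w_1,\dots,w_{K+1}\ge0$,
\begin{equation}\label{eq:weighted}
\ell(\ell+1)(1+\Run)\ge(2\ell+1)\sum_{k=1}^{K+1}w_k-Q_p(w).
\end{equation}
The same holds for $\Rlin$ when every $p_i$ is replaced by $p_i+1/N$.
\end{theorem}

\begin{IEEEproof}
Let $\mathcal V$ be the space of linear functionals of the library. We identify a subspace with the values of its functionals, so that $Z_k$ and $W_i$ are subspaces. Fix a request vector with signal $X$, and put
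\[
h(U)=H(X|U),\qquad e(U)=1-\frac{\dim U}{NF}.
\]
Submodularity gives $H(X,A)+H(X,B)\ge H(X,A\cap B)+H(X,A+B)$, and dimension is modular. Hence
\begin{equation}\label{eq:sub}
h(A)+h(B)\ge h(A\cap B)+h(A+B),
\end{equation}
and $e$ satisfies the same relation with equality.

\emph{Step 1: a chain of subspaces.}
Set $U_0^j=\mathcal V$ for $j\le0$ and $U_0^j=0$ for $j\ge1$. For $k=1,\dots,K$ define
\[
B_k^j=U_{k-1}^j+Z_k+W_{d_k},\qquad U_k^j=B_k^j\cap U_{k-1}^{j-w_k}.
\]
By induction these spaces decrease with $j$ and equal $\mathcal V$ for $j\le0$. In particular $B_k^j+U_{k-1}^{j-w_k}=B_k^{j-w_k}$. Let $h_k^r=\sum_{j\le r}h(U_k^j)$ and $e_k^r=\sum_{j\le r}e(U_k^j)$; the terms with $j\le0$ vanish. Apply~\eqref{eq:sub} to $B_k^j$ and $U_{k-1}^{j-w_k}$ and sum over $j\le r$. This gives
\begin{equation}\label{eq:chain}
\sum_{r-w_k<j\le r}h(B_k^j)\ge h_k^r-h_{k-1}^{r-w_k},\qquad
\sum_{r-w_k<j\le r}e(B_k^j)=e_k^r-e_{k-1}^{r-w_k}.
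\end{equation}

\emph{Step 2: decoding.}
By Fano's inequality,
\[
h(U_{k-1}^j)\ge H(X|U_{k-1}^j,Z_k)\ge H(W_{d_k}|U_{k-1}^j,Z_k)+h(B_k^j)-o(1).
\]
Together with~\eqref{eq:chain}, this yields
\[
h_{k-1}^r-h_k^r\ge\sum_{r-w_k<j\le r}H(W_{d_k}|U_{k-1}^j,Z_k)-o(1).
\]
For $r\ge1$ we have $h_0^r\le rR$. Summing over $k$,
\begin{equation}\label{eq:row}
rR\ge\sum_{k=1}^K\ \sum_{r-w_k<j\le r}H(W_{d_k}|U_{k-1}^j,Z_k)-o(1).
\end{equation}

\emph{Step 3: linear placement.}
Choose the requests independently and uniformly. The space $U_{k-1}^j$ depends only on $d_1,\dots,d_{k-1}$. By subadditivity, the average of $H(W_{d_k}|U_{k-1}^j,Z_k)$ over $d_k$ is at least $e(U_{k-1}^j+Z_k)$, which is at least $e(B_k^j)$. So~\eqref{eq:chain} and~\eqref{eq:row} give
\[
rR\ge\E\sum_{k=1}^K(e_k^r-e_{k-1}^{r-w_k})-o(1).
\]
Add $e_0^r=r$ to both sides and subtract $e_K^{r-w_{K+1}}\ge0$ on the right:
\[
r(R+1)\ge\E\sum_{k=1}^{K+1}(e_{k-1}^r-e_{k-1}^{r-w_k})-o(1).
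\]
Summing over $r=1,\dots,\ell$, we obtain
\begin{equation}\label{eq:total}
\frac{\ell(\ell+1)}2(R+1)\ge\E\sum_{k=1}^{K+1}\ \sum_{\ell-w_k<r\le\ell}e_{k-1}^r-o(1).
\end{equation}
Put $\tilde p_k=p_k+1/N$. Since $e(B_k^j)\ge e(U_{k-1}^j)-\tilde p_k$, the identity in~\eqref{eq:chain} gives $e_k^r\ge e_{k-1}^r-w_k\tilde p_k$. Hence $e_{k-1}^r\ge r-\sum_{i<k}w_i\tilde p_i$ for every integer $r$. Insert this in~\eqref{eq:total} and use $\sum_{\ell-w<r\le\ell}r=w(2\ell+1-w)/2$. The bound for $\Rlin$ follows.

\emph{Step 4: uncoded placement.}
Now choose the requests uniformly among vectors with distinct entries. Define $\bar U_k^j$ and $\bar B_k^j$ as in Step 1, but without the summand $W_{d_k}$. They do not depend on the requests, and they satisfy the identity in~\eqref{eq:chain}. All the spaces are now spanned by individual bits. Because $d_k\notin\{d_1,\dots,d_{k-1}\}$, the spaces $U_{k-1}^j+Z_k$ and $\bar B_k^j$ contain the same bits of $W_{d_k}$. So each entropy in~\eqref{eq:row} has mean $e(\bar B_k^j)$. The calculation of Step 3 applies to the barred spaces with $\tilde p_k=p_k$, and proves~\eqref{eq:weighted}.
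\end{IEEEproof}

Let $\Lambda(p)$ be the minimum of $Q_p(w)$ over probability vectors $w$. It is nondecreasing in $p$ and $1$-Lipschitz in the maximum norm. Deleting users cannot decrease it, since this forces their weights to zero.

\begin{lemma}(Optimal weights)\label{lem:var}
$\Lambda(p)=p_1+q_1/(1+\kappa)$.
\end{lemma}

\begin{IEEEproof}
Let $\rho_k$ be the minimum over probability vectors supported on $\{k,\dots,K+1\}$, so that $\rho_{K+1}=1$. Setting $w_k=\theta$,
\[
\rho_k=p_k+\min_{0\le\theta\le1}\big[\theta^2q_k+(1-\theta)^2(\rho_{k+1}-p_k)\big].
\]
We prove $\rho_k=p_k+q_k/(1+\kappa_k)$ by backward induction. The quantity $(\rho_{k+1}-p_k)/q_k$ equals $1/\kappa_k$. This is clear for $k=K$, and for $k<K$ it equals $\delta_k+(1-\delta_k)/(1+\kappa_{k+1})=1/\kappa_k$. Finally, the minimum of $\theta^2+(1-\theta)^2/\kappa_k$ is $1/(1+\kappa_k)$.
\end{IEEEproof}

The rescaled fractions $z_k=(p_k-p_1)/q_1$ have the same $\delta_k$ and have $z_1=0$. Therefore
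\begin{equation}\label{eq:z}
\Lambda(z)=1/(1+\kappa).
\end{equation}

\begin{corollary}(Effective-user bound)\label{cor:lower}
\[
\Run\ge\frac1{\Lambda(p)}-1=\frac{\kappa q_1}{1+\kappa p_1},\qquad
\Rlin\ge\frac1{\Lambda(p)+1/N}-1 .
\]
\end{corollary}

\begin{IEEEproof}
Let $v$ attain $\Lambda(p)$. Put $\rho=\Lambda(p)$ in the uncoded case and $\rho=\Lambda(p)+1/N$ in the linear case. Take $w_k=\lfloor\ell v_k/\rho\rfloor$ in Theorem~\ref{thm:weighted}, divide by $\ell^2$ and let $\ell\to\infty$. This gives $1+R\ge2/\rho-1/\rho$.
\end{IEEEproof}

\subsection{Coded Caching Scheme}

In an \emph{XOR scheme} the placement is uncoded and is the same for all contents. Each bit position thus has a \emph{holder set}, consisting of the users who store it. Each transmitted bit has a \emph{receiver set} $T$. It is the XOR of one bit of $W_{d_k}$ for each $k\in T$, and that bit is held by all of $T\setminus\{k\}$. The positions used do not depend on the requests, and each user receives all its missing bits in this way.

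\begin{definition}($n$-family)
An $n$-family for a set of users is a list of XOR schemes $\Sch_0,\dots,\Sch_n$ for these users with two properties.
\begin{enumerate}
\item $\Sch_t$ has volume $(n-t)/(t+1)$.
\item For $t'>t$, a uniform bit position of $\Sch_{t'}$ and a uniform transmitted bit of $\Sch_t$ can be coupled so that the holder set of the first contains the receiver set of the second.
\end{enumerate}
\end{definition}

The number of users need not equal $n$, and no cache sizes are prescribed yet. The empty set of users has a trivial $0$-family. We use two operations on families. The first is the Pascal recursion behind the scheme of~\cite{mn}, and the second is memory sharing. The point is that both preserve property 2.

\begin{lemma}(Extension)\label{lem:ext}
From an $(n-1)$-family we can build an $n$-family that serves one more user $k$.
\end{lemma}

\begin{IEEEproof}
To build the new scheme of index $t$, cut each content into a part $A$ of size $t/n$ and a part $B$ of size $(n-t)/n$. User $k$ stores all $A$-parts. The old users run $\Sch_{t-1}$ on the $A$-parts and $\Sch_t$ on the $B$-parts. If $t=n$, there is nothing to send.

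Let $t<n$. The signal for the $A$-parts has size $\frac tn\cdot\frac{n-t}t=\frac{n-t}n$, which is the size of $B$. For $t=0$ we take this signal to be $F$ zeros with empty receiver sets. By property 2, its bits can be matched with the positions of $B$ so that each holder set contains the matched receiver set. XOR each bit with the matched bit of $W_{d_k}$, and add $k$ to its receiver set. The old receivers hold the new summand, and user $k$ holds all the old ones. The signal for the $B$-parts is sent unchanged. This is an XOR scheme of volume
\[
\frac{n-t}n\Big(1+\frac{n-1-t}{t+1}\Big)=\frac{n-t}{t+1}.
\]

For property 2, let $t'>t$. Let $\xi'$ indicate that a uniform position of the new scheme $t'$ is held by $k$. Let $\xi$ indicate that a uniform transmitted bit of the new scheme $t$ has $k$ as a receiver. Their means are $t'/n$ and $(t+1)/n$. Couple them so that $\xi'\ge\xi$; if $t'=t+1$ this forces $\xi'=\xi$. In all cases $t'-\xi'>t-\xi$. Given $\xi'$ and $\xi$, the old holders are distributed as in $\Sch_{t'-\xi'}$ and the old receivers as in $\Sch_{t-\xi}$, where index $-1$ means no receivers. Property 2 of the old family completes the coupling.
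\end{IEEEproof}

\begin{lemma}(Reduction)\label{lem:red}
From an $n$-family we can build an $m$-family for the same users, for any $0\le m\le n$.
\end{lemma}

\begin{IEEEproof}
For $0\le t\le m$ put $x_t=(t+1)(n+1)/(m+1)\in[1,n+1]$. Let $Y_t$ take values in $\{\lfloor x_t\rfloor,\lceil x_t\rceil\}$ with mean $x_t$. The new scheme of index $t$ runs $\Sch_{y-1}$ on a fraction $y\Pr(Y_t=y)/x_t$ of each content. That part has a signal of size $(n+1-y)\Pr(Y_t=y)/x_t$. The total is $(n+1-x_t)/x_t=(m-t)/(t+1)$.

The factor $y$ is increasing and the factor $n+1-y$ is decreasing. So the label $y$ of a uniform position is stochastically at least $Y_t$, and the label of a uniform transmitted bit is stochastically at most $Y_t$. For $t'>t$ we have $x_{t'}\ge x_t+1$, so $Y_{t'}$ is stochastically at least $Y_t+1$. We can therefore couple a position of the new scheme $t'$ and a transmitted bit of the new scheme $t$ so that the position has the strictly larger label. Property 2 of the old family then applies.
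\end{IEEEproof}

\textbf{The scheme.} Choose integers $n_K=1$ and $1\le n_k\le n_{k+1}+1$ for $k<K$.
\begin{enumerate}
\item Extend the trivial family by user $K$.
\item For $k=K-1,\dots,1$, reduce the current $n_{k+1}$-family to an $(n_k-1)$-family, and extend it by user $k$.
\item Share each content between the members $\lfloor n_1p_1\rfloor$ and $\lceil n_1p_1\rceil$ of the final family, with mean index $n_1p_1$.
\end{enumerate}
The volume is $\RMN(n_1,p_1)$. It remains to find the memory used.

\begin{lemma}(Memory)\label{lem:mem}
Let $p_1>0$, and let $\hat q_k$ be the fraction of each content that user $k$ does not store. Then $\hat q_1=q_1$ and
\begin{equation}\label{eq:mem}
\hat q_{k+1}\frac{n_{k+1}}{n_{k+1}+1}\ge\hat q_k\Big(1-\frac1{n_k}\Big)-\frac1{4p_1(n_{k+1}+1)^2}.
\end{equation}
If $n_k$ divides $n_{k+1}+1$, equality holds without the last term.
\end{lemma}

\begin{IEEEproof}
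Follow a uniform bit position through the construction. Let $t_k$ be its index in the $n_k$-family, and $s_k$ its index in the $(n_k-1)$-family that was extended by user $k$. Given $t_k$, user $k$ holds the bit with probability $t_k/n_k$. In that case $s_k=t_k-1$, and otherwise $s_k=t_k$. Hence $\hat q_k=1-\E t_k/n_k$, which gives $\hat q_1=q_1$ and
\begin{equation}\label{eq:means}
1-\frac{\E[s_k+1]}{n_k}=\hat q_k\Big(1-\frac1{n_k}\Big),\qquad
1-\frac{\E[t_{k+1}+1]}{n_{k+1}+1}=\hat q_{k+1}\frac{n_{k+1}}{n_{k+1}+1}.
\end{equation}
In the reduction, put $x=(s_k+1)(n_{k+1}+1)/n_k$ and let $Y$ be its rounding. Then $\E[t_{k+1}+1\,|\,s_k]=x+\mathrm{Var}(Y)/x$. The variance is at most $1/4$, and it is zero in the divisible case. So the second quantity in~\eqref{eq:means} falls short of the first by at most
\[
\frac1{4(n_{k+1}+1)^2}\,\E\frac{n_k}{s_k+1}.
\]
Here $n_k/(s_k+1)-1$ is the volume of the scheme of index $s_k$. The signals of these component schemes occupy disjoint parts of the final signal, so $\E[n_k/(s_k+1)]\le1+\RMN(n_1,p_1)$. Finally, $\RMN$ is convex in $p$. With $T\sim\mathrm{Bin}(n_1,p_1)$, Jensen's inequality gives
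\[
1+\RMN(n_1,p_1)\le\E\frac{n_1+1}{T+1}=\frac{1-q_1^{n_1+1}}{p_1}\le\frac1{p_1}.
\]
This proves~\eqref{eq:mem}.
\end{IEEEproof}

\begin{theorem}(Traffic-memory trade-off)\label{thm:scheme}
Let $p_1>0$, let $J$ be the number of distinct cache sizes, and put $c=1+1/(4p_1q_1)$. Then $\Run\le\RMN(n,p_1)$ for an integer $n$ with
\[
0\le n-\kappa\le c\,\min\big\{J-1,\ 18\sqrt{(\kappa+1)\ln(\kappa+1)}\big\}.
\]
\end{theorem}

\begin{IEEEproof}
\emph{The first bound.} Put $b_k=1/(4p_1q_k)$ and choose
\begin{equation}\label{eq:choice}
n_k=\min\big\{n_{k+1}+1,\ \lceil\psi_k(n_{k+1})+b_k\rceil\big\}.
\end{equation}
We show by induction that $\hat q_k\ge q_k$, so that all caches fit. If $n_k=n_{k+1}+1$, Lemma~\ref{lem:mem} gives $\hat q_{k+1}=\hat q_k\ge q_k\ge q_{k+1}$. Otherwise $\psi=\psi_k(n_{k+1})$ satisfies $\psi+b_k\le n_k\le n_{k+1}$, so that $1/\psi-1/n_k\ge b_k/(n_{k+1}+1)^2$. The right side of~\eqref{eq:mem} is then at least
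\[
q_k\Big(1-\frac1\psi\Big)=q_{k+1}\frac{n_{k+1}}{n_{k+1}+1},
\]
and again $\hat q_{k+1}\ge q_{k+1}$.

The difference $n_k-\psi_k(n_{k+1})$ lies in $[0,b_k+1]$, and it is zero when $\delta_k=0$. Also $0\le\psi_k'\le1-\delta_k=q_{k+1}/q_k$ on $[0,\infty)$. Hence $n_k\ge\kappa_k$ and
\[
q_k(n_k-\kappa_k)\le q_{k+1}(n_{k+1}-\kappa_{k+1})+\Big(q_1+\frac1{4p_1}\Big)\mathbf 1\{\delta_k>0\}.
\]
Summing over $k$ gives $n_1-\kappa\le c(J-1)$.

\emph{The second bound.} We first discard some memory to leave few distinct sizes. Put $x=\kappa+1\ge2$ and $\epsilon=\frac14\sqrt{(\ln x)/x}$. Replace $z_k=(p_k-p_1)/q_1$ by $z_k'=0$ if $z_k<\epsilon/x$, and otherwise by the largest power of $1-\epsilon$ not exceeding $z_k$. This keeps $p_1$ and the order of the users, and
\[
z_k\ge z_k'\ge(1-\epsilon)z_k-\epsilon/x .
\]
By~\eqref{eq:z} and the definition of $\Lambda$, we get $1/x\ge\Lambda(z')\ge(1-2\epsilon)/x$. So the new effective number $\kappa'$ satisfies $0\le\kappa'-\kappa\le4\epsilon x=\sqrt{x\ln x}$. Since $\ln(x/\epsilon)\le4\ln x$, the number of nonzero values of $z'$ is at most $1+\epsilon^{-1}\ln(x/\epsilon)\le17\sqrt{x\ln x}$. Apply the first bound to the new cache set.
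\end{IEEEproof}

\subsection{Discussion}

The only loss in the scheme comes from rounding. Suppose that each $\kappa_k$ with $k<K$ is an integer dividing $\kappa_{k+1}+1$, and that $\kappa p_1$ is a positive integer. With $n_k=\kappa_k$, Lemma~\ref{lem:mem} gives $\hat q_k=q_k$, and Corollary~\ref{cor:lower} is attained exactly. For instance, two users with fraction $1/2$ and five with fraction $3/5$ have $(\kappa_1,\kappa_2,\kappa_3)=(4,3,5)$ and $\Run=2/3$.

The recursion also has a closed form when $\delta_k=\gamma^2$ is constant. It then reads
\begin{equation}\label{eq:tanh}
\gamma\kappa_k=\frac{\gamma+\gamma\kappa_{k+1}}{1+\gamma\cdot\gamma\kappa_{k+1}} .
\end{equation}
By the addition formulas, each step adds $\operatorname{artanh}\gamma$ to the argument of a $\tanh$ or a $\coth$. Starting from $\kappa_K=1$ gives $\kappa=\gamma^{-1}\tanh(K\operatorname{artanh}\gamma)$. So nearly all users count while $K\ll1/\gamma$, and only about $1/\gamma$ of them count when $K\gg1/\gamma$.

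\subsection{Second-Order Optimality Analysis}

\begin{theorem}(Optimal volume to second order)\label{thm:main}
Fix $\eta>0$. For all $N\ge K$ and all cache sets with $\eta\le p_1\le1-\eta$,
\begin{equation}\label{eq:main}
\Run=\frac{\kappa q_1}{1+\kappa p_1}+O\Big(\frac{\min\{J,\sqrt{\kappa\ln(\kappa+1)}\}}{\kappa^2}\Big).
\end{equation}
The same holds for $\Rlin$ with an additional error $O(1/N)$. The implied constants depend only on $\eta$.
\end{theorem}

\begin{IEEEproof}
The lower bounds are Corollary~\ref{cor:lower}, where $\Lambda(p)\ge\eta$. For the upper bound take $n$ from Theorem~\ref{thm:scheme}. Near $t=np_1$, the function $(n+1)/(t+1)$ has second derivative $O(n^{-2})$. Hence $\RMN(n,p_1)=nq_1/(1+np_1)+O(n^{-2})$. For $y\ge\kappa$, the derivative of $yq_1/(1+yp_1)$ is at most $(\eta\kappa)^{-2}$. The bound on $n-\kappa$ finishes the proof.
\end{IEEEproof}

In particular, $\Run=\frac{q_1}{p_1}\big(1-\frac{1+o(1)}{p_1\kappa}\big)$ as $\kappa\to\infty$, uniformly over these cache sets.

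\section{Theoretical Analysis}

\subsection{The Gap under a Probabilistic Cache Set}

Following~\cite{wang}, let $p_1\le\dots\le p_K$ be the order statistics of $K$ independent samples from a fixed distribution function $G$. We assume that the samples lie in $[a,1)$ and that
\begin{equation}\label{eq:edge}
G(a+u)=fu+o(u)\quad(u\downarrow0),\qquad 0<a<1,\quad f>0 .
\end{equation}
Examples are uniform laws and truncated normal laws on an interval starting at $a$. Put
\[
C=\frac1{a\sqrt{(1-a)f}} .
\]
The symbols $o_P$ and $O_P$ denote orders in probability as $K\to\infty$.

\begin{theorem}(Expected gap of zero-padding)\label{thm:random}
Under~\eqref{eq:edge}, as $K\to\infty$ with any $N\ge K$,
\[
\E\Big[\frac{\Ro}{\Run}\Big]=1+\frac{C+o(1)}{\sqrt K},\qquad
\E\Big[\frac{\Ro}{\Rlin}\Big]=1+\frac{C+o(1)}{\sqrt K}.
\]
Both expansions also hold in probability for the ratios themselves.
\end{theorem}

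\begin{IEEEproof}
Put $\gamma=((1-a)fK)^{-1/2}$, so that $\gamma/a=C/\sqrt K$.

\emph{Step 1: the effective number of users.}
Fix $T>0$ and let $m=\lceil T/\gamma\rceil$. Write $p_j=G^{-1}(V_j)$, where the $V_j$ are uniform order statistics. Their representation by normalized sums of exponential variables gives $\max_{j\le m}|V_j-j/K|=O_P(\sqrt m/K)$. By~\eqref{eq:edge}, uniformly in $j\le m$,
\begin{equation}\label{eq:order}
p_j=a+(1-a)\gamma^2j+o_P(\gamma).
\end{equation}
Thus $z_j=z_j^\circ+o_P(\gamma)$ for $j\le m$, where $z_j^\circ=1-(1-\gamma^2)^{j-1}$. The profile $z^\circ$ has $\delta_j=\gamma^2$.

Deleting the users after $m$ cannot decrease $\Lambda(z)$. By~\eqref{eq:tanh}, the profile $z_1^\circ,\dots,z_m^\circ$ has effective number $\gamma^{-1}\tanh(m\operatorname{artanh}\gamma)$.

In the other direction, lowering all later $z_j$ to $z_m$ cannot increase $\Lambda(z)$. The profile $(z^\circ_{\min(j,m)})_{j\le K}$ has $\kappa_m=K-m+1>1/\gamma$ for large $K$. By~\eqref{eq:tanh}, its effective number is at most $\gamma^{-1}\coth((m-1)\operatorname{artanh}\gamma)$.

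Using~\eqref{eq:z} and the Lipschitz property of $\Lambda$, we obtain
\[
\tanh T-o_P(1)\le\frac1{\gamma(1+\kappa)}\le\coth T+o_P(1).
\]
Since $T$ is arbitrary, $\gamma\kappa\to1$ in probability.

\emph{Step 2: the ratio.}
Let $R$ be $\Run$ or $\Rlin$. We have $p_1=a+o_P(\gamma)$ and $1/N=o(\gamma)$, so Theorem~\ref{thm:main} gives
\[
R=\frac{1-a}a\Big(1-\frac\gamma a\Big)+o_P(\gamma).
\]
For $l=\lceil K^{1/4}\rceil$, formula~\eqref{eq:zero} gives $\sum_{i=1}^lq_l^i\le\Ro\le q_1/p_1$. By~\eqref{eq:order}, $\Ro=(1-a)/a+o_P(\gamma)$. Hence $\sqrt K(\Ro/R-1)\to C$ in probability.

\emph{Step 3: expectations.}
Now put $m=\lceil\sqrt K\rceil$ and $\zeta=p_m-a+1/m+1/N$. Equal weights on the first $m$ users show that $\Lambda(p)\le p_m+1/m$. So Corollary~\ref{cor:lower} gives $1/(1+R)\le a+\zeta$. If $\zeta\le(1-a)/2$, this implies $\Ro/R\le1+O(\zeta)$. Otherwise the single-user cut-set bound $R\ge q_1$ gives $\Ro/R\le1/a=1+O(\zeta)$.

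By~\eqref{eq:edge}, $G^{-1}(v)\le a+O(v)$ on all of $(0,1)$. Also $\E V_m^2=O(1/K)$, so $\E\zeta^2=O(1/K)$. The nonnegative variables $\sqrt K(\Ro/R-1)$ thus have bounded second moments, and their means converge to $C$.
\end{IEEEproof}

For the uniform law with mean $\mu$ and standard deviation $\sigma$, we have $a=\mu-\sqrt3\sigma$ and
\[
C^2=\frac2{a^2}\cdot\frac{\mu-a}{1-a}.
\]
Both factors increase with $\sigma$. This does not contradict~\cite[Theorem 5]{wang}, which concerns two users and the cut-set bound. It shows that the trend found there does not carry over to the optimum for many users.

For unrestricted codes we use one published result. By~\cite[Theorem 4]{yma}, with its parameter $n$ set to $\lfloor mp\rfloor+1$, a system of $m$ users with common fraction $p\in(\frac12,1-\frac1m)$ and $N>m^2$ has $R^*=\RMN(m,p)$.

\begin{corollary}(Unrestricted codes)\label{cor:all}
Assume~\eqref{eq:edge} with $a>1/2$, and let $K\to\infty$ with $N/K\to\infty$. Then
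\[
C-o_P(1)\le\sqrt K\Big(\frac{\Ro}{R^*}-1\Big)\le\sqrt2\,C+o_P(1).
\]
\end{corollary}

\begin{IEEEproof}
The first inequality follows from $R^*\le\Run$. For the second, keep only the first $m=\lceil\sqrt2/\gamma\rceil$ users, and let $\bar p$ be their mean fraction. Memory sharing over all permutations of these users gives a scheme of the same volume with common fraction $\bar p$. With probability tending to one the quoted result applies, and
\[
R^*\ge\RMN(m,\bar p)\ge\frac{m(1-\bar p)}{1+m\bar p}.
\]
By~\eqref{eq:order},
\[
\frac1{1+R^*}\le\bar p+\frac{1-\bar p}{m+1}=a+\sqrt2(1-a)\gamma+o_P(\gamma).
\]
Compare this with $\Ro=(1-a)/a+o_P(\gamma)$.
\end{IEEEproof}

For a fixed common fraction above $1/2$ and $N>K^2$, the quoted result gives a gap of $1+O(1/K)$. In this range, random deviations therefore enlarge the gap even against unrestricted codes.

\subsection{Exact Effect of a Small Deviation}

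Let $\bar p$ be the mean of all $K$ fractions, and put $\Delta=\sum_k(K-k+1)(p_k-p_1)$.

\begin{theorem}(Exact cost of heterogeneity)\label{thm:gini}
Suppose that an integer $\ell\in\{1,\dots,K-1\}$ satisfies
\begin{equation}\label{eq:region}
\ell-1+\frac{\ell-1}{K-\ell}\Delta\le Kp_1\le\ell-\Delta .
\end{equation}
Then
\begin{equation}\label{eq:gini}
\Run=\RMN(K,\bar p)+\frac1{\ell(\ell+1)}\sum_{i<j}|p_i-p_j| .
\end{equation}
\end{theorem}

\begin{IEEEproof}
\emph{Converse.} With all weights equal to $1$, Theorem~\ref{thm:weighted} gives
\begin{equation}\label{eq:unit}
\ell(\ell+1)\Run\ge\ell(2K-\ell+1)-K(K+1)p_1-2\Delta .
\end{equation}
We have $K(K+1)p_1+2\Delta=K(K+1)\bar p-\sum_{i<j}|p_i-p_j|$. Condition~\eqref{eq:region} implies $\ell-1\le K\bar p\le\ell$. On this interval, $\ell(\ell+1)\RMN(K,\bar p)=\ell(2K-\ell+1)-K(K+1)\bar p$. So~\eqref{eq:unit} is the lower bound in~\eqref{eq:gini}.

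\emph{Placement.} Put $\alpha_k=(p_k-p_1)/\binom{K-2}{\ell-1}$. For $S\subseteq\mathcal K=\{1,\dots,K\}$ define
\[
\pi(S)=\sum_{i,j\in S,\ i<j}\min(\alpha_i,\alpha_j),\qquad
\tau(S)=\pi(S)+\sum_{i\in S}\alpha_i .
\]
For $k\notin S$ these satisfy
\begin{equation}\label{eq:id}
\tau(S)=\pi(S\cup\{k\})+\sum_{j\in S}(\alpha_j-\alpha_k)^+ .
\end{equation}
By~\eqref{eq:region}, the three numbers
\[
u=Kp_1-\ell+1-\frac{\ell-1}{K-\ell}\Delta,\qquad v=\ell-Kp_1-\Delta,\qquad
\theta=\frac{K-1}{K-\ell}\Delta=\binom{K-1}{\ell-1}\tau(\mathcal K)
\]
are nonnegative, and they sum to $1$. Cut each content $W_i$ into segments $W_{i,S}$ held by the users in $S$. The size is $u/\binom K\ell+\tau(S)$ if $|S|=\ell$, and $v/\binom K{\ell-1}+\pi(S^c)$ if $|S|=\ell-1$.

Each summand of $\tau(\mathcal K)$, whether it belongs to a pair or to a single user, occurs in $\binom{K-1}{\ell-1}$ segments. So the sizes sum to $1$. Each summand occurs in $\binom{K-2}{\ell-2}$ segments held by user $k$, except that the single-user summand $\alpha_k$ occurs in $\binom{K-2}{\ell-1}$ more. So user $k$ stores the fraction
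\[
u\frac\ell K+v\frac{\ell-1}K+\theta\frac{\ell-1}{K-1}+(p_k-p_1)=p_k .
\]

\emph{Delivery.} Let $|S|=\ell$ and $k\notin S$. By~\eqref{eq:id}, we can cut $W_{d_k,S}$ into a main piece of size $u/\binom K\ell+\pi(S\cup\{k\})$ and, for each $j\in S$, a $j$-piece of size $(\alpha_j-\alpha_k)^+$.

For each $T$ with $|T|=\ell+1$, send the XOR of the main pieces of $W_{d_k,T\setminus\{k\}}$ over $k\in T$. These pieces have equal size.

For each $T$ with $|T|=\ell$ and each $k\in T$, concatenate $W_{d_k,T\setminus\{k\}}$ with the $j$-pieces of $W_{d_k,(T\setminus\{k\})\cup\{j\}}$ for all $j\notin T$. By~\eqref{eq:id} with $S=T^c$, this string has size $v/\binom K{\ell-1}+\tau(T^c)$ for every $k$. Send the XOR of these strings.

In each signal, the string for $k$ is held by all of $T\setminus\{k\}$. Every missing piece is sent once, so all users decode. Each summand of $\tau(\mathcal K)$ occurs in the sizes of $\binom{K-1}\ell$ signals. The volume is therefore
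\[
u\frac{K-\ell}{\ell+1}+v\frac{K-\ell+1}\ell+\theta\frac{K-\ell}\ell .
\]
Substituting $u$, $v$ and $\theta$ gives equality in~\eqref{eq:unit}.
\end{IEEEproof}

Condition~\eqref{eq:region} holds in a full neighborhood of every homogeneous cache set with $\ell-1<Kp<\ell$. For example, fix $K$ and $N$, and draw the sizes $M_k$ from $\mathcal N(\mu,\sigma^2)$ truncated to $[0,N)$, with $\ell-1<K\mu/N<\ell\le K-1$. As $\sigma\to0$, the condition fails with probability $o(\sigma)$. Two independent normal samples differ by $2\sigma/\sqrt\pi$ on average, so
\[
\E[\Run]=\RMN\Big(K,\frac\mu N\Big)+\frac{K(K-1)}{\ell(\ell+1)}\cdot\frac\sigma{\sqrt\pi N}+o(\sigma).
\]
This is the $K$-user counterpart of the term $\sigma/(\sqrt\pi N)$ in~\cite[Theorem 5]{wang}.

\section{Numerical Results}

Table~\ref{tab} evaluates the formulas on three cache sets. The earlier bound is~\eqref{eq:knl}, maximized over $m$. In the first row the scheme uses $n_k=\kappa_k$. In the other two it uses~\eqref{eq:choice}, which gives $n_1=30$ and $n_1=114$. In each row, the distance between our scheme and our bound is small compared with the gain over zero-padding.

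\begin{table}[htb]
\caption{Lower bounds on $\Run$ and achievable volumes}\label{tab}
\centering
\begin{tabular}{|l|c|c|c|c|c|}
\hline
Users and fractions & $\kappa$ & Bound \eqref{eq:knl} & Corollary~\ref{cor:lower} & Our scheme & $\Ro$\\
\hline\hline
2 at $0.5$, 5 at $0.6$ & 4 & 0.600 & 0.667 & 0.667 & 0.915\\
20 at $0.1$, 80 at $0.2$ & 27.19 & 6.000 & 6.580 & 6.750 & 8.392\\
100 at $0.3$, 900 at $0.35$ & 112.80 & 2.258 & 2.266 & 2.267 & 2.333\\
\hline
\end{tabular}
\end{table}

\section{Conclusion and Open Problems}

For $N\ge K$ and $p_1$ bounded away from $0$ and $1$, the smallest cache and the effective number of users determine the optimal volume of uncoded placement to second order. Under~\eqref{eq:edge}, this fixes the asymptotic gain that any uncoded or linear placement can make over zero-padding. We leave three questions open.
\begin{itemize}
\item Does Theorem~\ref{thm:weighted} hold for nonlinear placement as $N\to\infty$? That would remove the factor $\sqrt2$ from Corollary~\ref{cor:all} for sufficiently large libraries.
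\item What is the optimum when $a=0$, as for a normal law truncated at zero? Step 1 of Theorem~\ref{thm:random} and Corollary~\ref{cor:lower} still give $\Rlin\ge(1-o_P(1))\sqrt{fK}$. The rounding loss is no longer negligible there, and we have no matching scheme.
\item What is the true order of the error in~\eqref{eq:main} when there are many distinct cache sizes?
\end{itemize}

\begin{thebibliography}{99}
\bibitem{wang} S. Wang, W. Li, X. Tian and H. Liu, ``Coded caching with heterogenous cache sizes,'' arXiv:1504.01123, 2015.
\bibitem{mn} M. A. Maddah-Ali and U. Niesen, ``Fundamental limits of caching,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, no. 5, 2014.
\bibitem{mndec} M. A. Maddah-Ali and U. Niesen, ``Decentralized coded caching attains order-optimal memory-rate tradeoff,'' \emph{IEEE/ACM Trans. Netw.}, vol. 23, no. 4, 2015.
\bibitem{wan} K. Wan, D. Tuninetti and P. Piantanida, ``An index coding approach to caching with uncoded cache placement,'' \emph{IEEE Trans. Inf. Theory}, vol. 66, no. 3, 2020.
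\bibitem{ymaexact} Q. Yu, M. A. Maddah-Ali and A. S. Avestimehr, ``The exact rate-memory tradeoff for caching with uncoded prefetching,'' \emph{IEEE Trans. Inf. Theory}, vol. 64, no. 2, 2018.
\bibitem{yan} Q. Yan, X. Tang and Q. Chen, ``On the gap between decentralized and centralized coded caching schemes,'' arXiv:1605.04626, 2016.
\bibitem{yma} Q. Yu, M. A. Maddah-Ali and A. S. Avestimehr, ``Characterizing the rate-memory tradeoff in cache networks within a factor of 2,'' \emph{IEEE Trans. Inf. Theory}, vol. 65, no. 1, 2019.
\bibitem{amiri} M. Mohammadi Amiri, Q. Yang and D. G\"und\"uz, ``Decentralized caching and coded delivery with distinct cache capacities,'' arXiv:1611.01579, 2016.
\bibitem{sengupta} A. Sengupta, R. Tandon and T. C. Clancy, ``Layered caching for heterogeneous storage,'' in \emph{Proc. Asilomar Conf.}, 2016.
\bibitem{daniel} A. M. Daniel and W. Yu, ``Optimization of heterogeneous coded caching,'' arXiv:1708.04322, 2017.
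\bibitem{asadi} B. Asadi, L. Ong and S. J. Johnson, ``Centralized caching with unequal cache sizes,'' arXiv:1803.06807, 2018.
\bibitem{izy} A. M. Ibrahim, A. A. Zewail and A. Yener, ``Coded caching for heterogeneous systems: An optimization perspective,'' arXiv:1810.08187, 2018.
\bibitem{cao} D. Cao, D. Zhang, P. Chen, N. Liu, W. Kang and D. G\"und\"uz, ``Coded caching with heterogeneous cache sizes and link qualities: The two-user case,'' arXiv:1802.02706, 2018.
\bibitem{izycoded} A. M. Ibrahim, A. A. Zewail and A. Yener, ``Benefits of coded placement for networks with heterogeneous cache sizes,'' arXiv:1811.04067, 2018.
\bibitem{knl} P. Krishnan, L. Natarajan and V. Lalitha, ``An umbrella converse for data exchange: Applied to caching, computing, and shuffling,'' arXiv:2010.10459, 2020.
\bibitem{hammer} D. Hammer, A. Romashchenko, A. Shen and N. Vereshchagin, ``Inequalities for Shannon entropy and Kolmogorov complexity,'' \emph{J. Comput. Syst. Sci.}, vol. 60, no. 2, 2000.
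\bibitem{timo} R. Timo and M. Wigger, ``Joint cache-channel coding over erasure broadcast channels,'' in \emph{Proc. ISWCS}, 2015.
\end{thebibliography}

\end{document}
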